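# Robust Benchmarks: Competing with Factored-Robust Halfspace Policies in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored distributionally robust optimization scores a contextual bandit policy by its worst value under separate context and reward shifts. Its guarantees rely on accurate reward estimates and on solving a non-convex problem globally. We show that the factored value, at a larger context radius, is a benchmark that can be reached without either.

Consider two actions, binary rewards and a known logging policy with overlap. The distribution of the $d$-dimensional contexts and the reward function are arbitrary. For fixed accuracy and reward radius, our algorithm runs in time $d^{O(\log d)}$, times a polynomial in the remaining parameters. It returns one policy, generally not a halfspace. On every target population in a family declared in advance, and under every allowed reward shift, this policy nearly earns the best factored value of any halfspace policy. That value is taken at the target's KL radius plus $O(\log^2 d)$.

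Superpolynomial cost is necessary for statistical query algorithms as the error tends to zero. For algorithms that only evaluate policies on reweighted contexts, we determine both the exponent and the extra radius up to constants on a Boolean halfspace class. Below that radius the cost is $\exp(d^{\Omega(1)})$.

## 1 Introduction

A policy learned from logs is often deployed on a different population, where rewards may also be generated differently. Mu et al. [2022] proposed Factored DRO (FDRO), which gives these two shifts separate KL radii. They estimate a worst-case reward for each context and action, and then optimize a policy by gradient ascent. Their theory treats finitely many contexts and a global optimizer.

Context robustness matters in FDRO because the policy class is restricted: an unrestricted policy can take the best action in every context. Restricted classes are also where optimization is hard. With no shift, competing with the best linear policy contains agnostic learning of halfspaces [Guruswami and Raghavendra, 2009, Daniely, 2016].

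We ask whether an efficient learner can earn what the best *robust* linear policy guarantees, with no reward model and no optimization oracle. Our contributions are as follows.

- **An algorithm.** For two actions and binary rewards, quasi-polynomial time suffices on any declared family of targets, if the comparator faces an extra context radius $O(\log^2 d)$ at fixed accuracy and reward radius. We need no margin and no assumption on the context distribution or mean rewards (Theorem 1).
- **More actions.** For any fixed number of actions and bounded contexts, the result extends to linear policies with a margin. Without reward shift, it also extends to softmax policies of bounded norm (Theorem 2).
- **Lower bounds.** Statistical query algorithms need cost $d^{\Omega(\log(1/\epsilon))}$ for error $\epsilon$, at every radius (Theorem 3). In a policy evaluation model, the critical radius and the logarithm of the cost above it are both $\Theta(\log^2 d\,\log(1/\epsilon))$ (Theorem 4).

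Factoring is what makes this benchmark informative. At these radii, a joint uncertainty set assigns value zero to any policy whose binary reward fails with constant probability (Appendix A.2).

## 2 Related Work

**Robust policy learning.** Si et al. [2020] and Kallus et al. [2022] study joint shifts. Duchi et al. [2020] study context shift alone, and Wang et al. [2025] study reward shift alone. These works ask how well a robust objective can be estimated and optimized from samples. Our question is what can be computed for a non-convex policy class when rewards are arbitrary.

**Misspecified bandits.** Regression-based methods pay for the error of their reward model [Foster et al., 2020]. Agnostic methods call a classification oracle [Agarwal et al., 2014]. Recent distribution-free learners for functions of halfspaces take subexponential time [Alman et al., 2026, arXiv:2612.42369].

**Massart noise.** The closest result is that of Diakonikolas et al. [2019]. If a halfspace errs with probability at most $\nu<1/2$ at every input, they reach error $\nu+\epsilon$ in polynomial time. In our language this is the infinite-radius benchmark when the two mean rewards sum to one. Diakonikolas et al. [2024a] treat online bandits, assuming a margin and that a linear score orders the mean rewards. They guarantee an advantage over random play. Our comparator need not choose the better action. Chandrasekaran et al. [2024] also gain tractability by weakening the comparator, in their case with input noise.

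**Techniques.** Our update is multicalibration boosting [Hébert-Johnson et al., 2018], whose use for declared shifts follows Kim et al. [2022]. We combine it with the Forster transform [Forster, 2002, Diakonikolas et al., 2021] and the polynomials of Newman [1964]. Those polynomials were used for noiseless margin problems by Klivans and Servedio [2008] and Beygelzimer et al. [2019].

The lower bounds use pattern matrices [Sherstov, 2011] and dual polynomials on geometric and square nodes [O'Donnell and Servedio, 2010, Špalek, 2008]. Theorem 3 is similar in spirit to the reliable learning bound of Diakonikolas et al. [2024b].

## 3 Setting

We observe i.i.d. triples $(X,A,R)$. The context $X\in\mathbb R^d$ has distribution $P_0$. One of $K$ actions is drawn from a known logging policy with $\pi_0(a|x)\ge\epsilon_\pi$. The reward $R\in[0,1]$ has conditional mean $\mu(x,a)$, an arbitrary measurable function.

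Let $Q_{x,a}$ be the smallest mean among reward distributions within KL divergence $\delta_c$ of the logged one. Define

$$J_P(\pi)=\mathbb E_{X\sim P}\sum_a\pi(a|X)Q_{X,a},\qquad V_{\delta_x}(\pi)=\inf_{D_{kl}(P\|P_0)\le\delta_x}J_P(\pi).$$

Thus $J_P$ is the value on population $P$ under the worst reward shift, and $V_{\delta_x}$ is the FDRO value. Its limit $V_\infty(\pi)$ is the essential infimum of $\sum_a\pi(a|X)Q_{X,a}$.

**Assumption 1.** Either the rewards are binary or $\delta_c=0$.

The user declares a finite set $\mathcal G$ of functions from contexts to $[-1,1]$, containing the constant 1, and a number $L\ge1$. The **target family** $\mathcal P$ consists of the distributions with

$$dP/dP_0=\textstyle\sum_{g\in\mathcal G}c_g\,g,\qquad \sum_g|c_g|\le L .$$

For example, $\mathcal G$ may list overlapping groups, each of mass at least $1/L$. Then $\mathcal P$ contains every mixture of those groups.

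**Definition 1.** A policy $\hat\pi$ is *$(\Delta,\epsilon)$-competitive* with a class $\Pi$ if

$$J_P(\hat\pi)\ \ge\ \sup_{\pi\in\Pi}V_{D_{kl}(P\|P_0)+\Delta}(\pi)-\epsilon\qquad\text{for every }P\in\mathcal P. \tag{1}$$

A single policy must satisfy (1) at every context radius, so $\delta_x$ is not an input.

Throughout, $\epsilon\le1/2$ and $\ell=\log(1/\epsilon)+\delta_c/\epsilon$. The letters $c,C$ denote positive absolute constants. Real arithmetic, square roots and evaluations of $g$ and $\pi_0$ have unit cost.

## 4 Learning Against the Factored Value

### 4.1 Method

We maintain a reward predictor $h(x,a)$ and bin contexts by their best predicted reward. Inside each bin we look for correlation between the prediction error and either a low-degree monomial or a declared function $g$. If we find one, we correct $h$ and bin again. Otherwise we return the greedy policy. Algorithm 1 in Appendix A.1 gives the details.

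The final predictor may be far from $\mu$. Nevertheless, take a bin of non-negligible mass where no action is predicted to earn more than $v$. We prove that *every* comparator earns at most about $v$ on an $e^{-\Delta}$ fraction of that bin. A context shift can select this fraction at KL cost $\Delta$.

### 4.2 Guarantees

For actions $\pm1$, a halfspace policy is $\pi_\theta(x)=\operatorname{sign}(\theta\cdot x)$, with $\operatorname{sign}(0)=1$. An intercept is handled by appending a constant coordinate.

**Theorem 1 (Competing with halfspace policies).** *Let $K=2$ and let Assumption 1 hold. Suppose contexts are nonzero vectors with $b$-bit integer coordinates. Put $\Lambda=\ell\log^2(2d)$. With probability at least $1-\beta$, Algorithm 1 returns a policy that is $(C\Lambda,\epsilon)$-competitive with all halfspace policies. It uses*

$$N=e^{C\Lambda}\operatorname{poly}\big(L,\,1/\epsilon_\pi,\,\log(2|\mathcal G|/\beta)\big)$$

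*samples and time $\operatorname{poly}(N,|\mathcal G|,b)$.*

For example, let $\delta_c=0$ and suppose some halfspace policy has mean reward at least $v$ in every context. Then the learned policy earns at least $v-\epsilon$ on every declared target, whatever the other action's rewards are.

**Theorem 2 (More actions).** *Let Assumption 1 hold and let contexts lie in the unit ball. The conclusion of Theorem 1, without the dependence on $b$, holds for the following classes.*

*(a) Policies $\arg\max_a\theta_a\cdot x$ with $\|\theta_a\|\le1/2$, whose best score exceeds all others by at least $\gamma\in(0,1]$ almost surely. Here*
$$\Lambda=K^2(\ell+\log K)\log(2/\gamma)\log(2d/\gamma).$$

*(b) When $\delta_c=0$, softmax policies $\pi(a|x)\propto e^{\theta_a\cdot x}$ with $\|\theta_a\|\le B$, where $B\ge1$. Here*
$$\Lambda=\operatorname{poly}(K/\epsilon)\log(2B)\log(2dB).$$

## 5 Lower Bounds

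The lower bounds concern a special case, which we call **Task$(\Delta)$**. It has two actions, uniform logging, binary rewards, $\delta_c=0$ and contexts in $\{\pm1\}^d$. The comparators are the $\pi_\theta$ with $\theta\in\{-1,0,1\}^d$ and $\theta\cdot X\ne0$ almost surely. With probability at least $1/2$, the learner must output a policy of any form that satisfies (1) for $P=P_0$.

We consider two kinds of query, each with tolerance $\tau<\epsilon$.

- A *statistical query* [Kearns, 1998] returns $\mathbb E\,\Phi(X,A,R)$ within $\tau$, for any $|\Phi|\le1$.
- An *evaluation query* specifies a policy and context weights $w(x)\in[0,1]$. It returns the policy's value on the reweighted population within $\tau/\mathbb Ew(X)$. This models self-normalized off-policy evaluation under a context shift.

The *cost* of $N_q$ adaptive queries is $(N_q+1)/\tau^2$. The learner must succeed for all valid answers. In both theorems, $d$ is sufficiently large and $1/d\le\epsilon\le\epsilon_0$, for an absolute constant $\epsilon_0$.

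**Theorem 3 (Statistical queries).** *For every $\Delta\in[0,\infty]$, Task$(\Delta)$ has statistical query cost $d^{\Omega(\log(1/\epsilon))}$. This holds even when the contexts are known to be uniform.*

This bound applies to Algorithm 1, which uses rewards only through averages. At $\epsilon=1/d$, the upper and lower bounds are both quasi-polynomial.

**Theorem 4 (The critical radius for evaluation queries).** *Put $\Lambda=\log^2d\,\log(1/\epsilon)$. The evaluation query cost of Task$(\Delta)$ is*

*(a) at least $e^{c\Lambda}$ for every $\Delta\in[0,\infty]$;*

*(b) at least $\exp(c\,d^{1/16})$ when $\Delta\le c\Lambda$;*

*(c) at most $e^{C\Lambda}$ when $\Delta\ge C\Lambda$.*

## 6 Discussion and Limitations

The factored value was introduced as a safety criterion. Our results give it a second role, as a benchmark that can be reached far faster than the nominal optimum in the evaluation model. There are three limitations.

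- The learner is protected against all reward shifts of radius $\delta_c$, but only against declared context shifts. We do not bound its value over the whole context ball.
- The extra radius is large. The benchmark is informative when some comparator does well outside a very rare set of contexts.
- Theorem 4 does not constrain algorithms that inspect unlabeled contexts. For those, we leave open whether polynomial time is possible at fixed $\epsilon$.

## A Algorithm and Additional Discussion

### A.1 Complete Algorithm

Appendix B.4 specifies a degree $k$ and a coefficient bound $M\ge1$ for each class. The other parameters are

$$\eta=\Big\lceil\tfrac6\epsilon\, e^{1+2\delta_c/\epsilon}\Big\rceil^{-1},\qquad \rho=\frac{\epsilon\eta}{4L},\qquad \xi=\frac{\rho\eta}{2M}.$$

Note that $\eta\le1/8$ and $\log(1/\eta)=O(\ell)$. The residual of a test function $\phi$ is

$$\operatorname{res}(\phi)=\mathbb E\sum_a\phi(X,a)\big(\mu(X,a)-h(X,a)\big)=\mathbb E\,\frac{\phi(X,A)\,(R-h(X,A))}{\pi_0(A|X)}. \tag{2}$$

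**Algorithm 1: Reward fitting on bins of predicted value**

Start with $h$ equal to any constant in $[0,1]$. Repeat the following for at most $4K/\xi^2+1$ rounds.

1. Let $\pi_h(x)=\arg\max_ah(x,a)$, with fixed tie-breaking. For $v\in\{0,\eta,\dots,1\}$, let
$$S_v=\{x:v-\eta<\max_ah(x,a)\le v\}.$$
2. Choose a set $U_v\subseteq S_v$ and a map $u_v$ from $U_v$ to the unit ball.
   - For Theorem 1, draw a fresh batch and apply Lemma 1 to its contexts in $S_v$. Set $U_v=S_v\cap W$ and $u_v(x)=Tx/\|Tx\|$. If there are no such contexts, set $U_v=\emptyset$.
   - For Theorem 2, set $U_v=S_v$ and $u_v(x)=x$.
3. On another fresh batch, estimate (2) for the tests
$$\mathbb 1[x\in U_v]\;p(u_v(x))\;\mathbb 1[a=a']\qquad\text{and}\qquad \mathbb 1[x\in S_v]\;g(x)\;\mathbb 1[a=\pi_h(x)].$$
These range over all bins $v$, actions $a'$, monomials $p$ of degree at most $k$, and $g\in\mathcal G$.
4. If all estimates have magnitude at most $3\xi/4$, return $\hat\pi=\pi_h$.
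5. Otherwise choose a violating test $\phi$, whose estimate has sign $s$. Replace $h$ by $h+s\xi\phi/2$, clipped to $[0,1]$.

The predictor is stored as its list of updates and evaluated by replaying them.

### A.2 Why a Joint Benchmark Does Not Work

Suppose rewards are binary and a deterministic policy fails with probability $p$. A joint adversary can condition on failure at KL cost $\log(1/p)$. The joint value at radius $\Delta$ is therefore zero whenever $p\ge e^{-\Delta}$.

A context shift cannot select the reward noise. When $\delta_c=0$, a policy that succeeds with probability $0.7$ in every context has factored value $0.7$ at every context radius.

## B Proofs

We first show that the algorithm stops with small residuals. We then reduce (1) to the existence of certain polynomials, construct them, and turn to the lower bounds.

### B.1 Results From Prior Work

Besides Hoeffding's inequality and the VC inequality, we use the following.

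**Lemma 1 (Forster transform; Theorem 1.4 of Diakonikolas et al. [2021]).** *Given a finite multiset of nonzero integer vectors in $\mathbb R^d$, one can find in polynomial time a subspace $W$ of dimension $d'\ge1$ and an invertible $T:W\to W$ with two properties. At least a $d'/d$ fraction of the points lie in $W$. Over those points, with $u=Tx/\|Tx\|$, the average of $uu^\top$ is at least $I_W/(2d')$.*

### B.2 Convergence of the Algorithm

**Lemma 2 (Termination).** *Use batches of size $\operatorname{poly}(d,k,1/\xi,1/\epsilon_\pi,\log(K|\mathcal G|/\beta))$. With probability at least $1-\beta$, the algorithm returns a policy and every final test has $|\operatorname{res}(\phi)|\le\xi$. In the version for Theorem 1, every final bin with $P_0(S_v)\ge\rho$ also satisfies*

$$P_0\Big(X\in U_v,\ |\theta\cdot u_v(X)|\ge\tfrac1{2\sqrt d}\ \Big|\ S_v\Big)\ge\frac1{8d}\quad\text{for all unit }\theta\in W. \tag{3}$$

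*Proof.* Each round has at most $(2/\eta)(K(d+1)^k+|\mathcal G|)$ tests, fixed before their batch is drawn. By Hoeffding's inequality and a union bound, all estimates in all rounds are within $\xi/4$ with probability $1-\beta/2$.

On this event, an update uses a test with $s\operatorname{res}(\phi)\ge\xi/2$. Each test has $\sum_a\phi(x,a)^2\le1$, and clipping moves $h$ closer to $\mu$. So the potential $\mathbb E\sum_a(\mu-h)^2\le K$ falls by at least $\xi^2/2-\xi^2/4$. There are at most $4K/\xi^2$ updates, and the final residuals are at most $\xi$.

For (3), fix a unit $\theta\in W$. Among the sample points in $W$, the quantity $(\theta\cdot u)^2\le1$ has average at least $1/(2d')$. It is therefore at least $1/(4d)$ on a $1/(4d')$ fraction of them. This is at least a $1/(4d)$ fraction of the bin's sample.

The set $\{x\in W:4d(\theta\cdot Tx)^2\ge\|Tx\|^2\}$ is defined by two quadratic inequalities. Such sets have VC dimension $O(d^2)$. With high probability, a bin of mass at least $\rho\ge\xi$ receives enough points to make all their empirical frequencies accurate to $1/(8d)$. A union bound over bins and rounds, with total failure probability $\beta/2$, gives (3). □

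### B.3 From Small Residuals to the Factored Value

**Definition 2.** A *witness* for a policy $\pi$ on a bin $S_v$ consists of nonnegative polynomials $F_1,\dots,F_K$ and a function $z:U_v\to[-M,M]$. The polynomials have degree at most $k$, and the absolute values of all their coefficients sum to at most $M$. We require:

1. For almost every $x\in U_v$ and all $y\in[-1,1]^K$,
$$\textstyle\sum_a\pi(a|x)y_a\ge\eta\quad\Longrightarrow\quad\sum_aF_a(u_v(x))\,y_a\ge z(x).$$
2. $\mathbb E[z\mathbb 1_{U_v}\mid S_v]\ge1$.

Witnesses appear only in the analysis.

**Lemma 3 (Witnesses imply the guarantee).** *Suppose all final residuals have magnitude at most $\xi$. Suppose $\pi$ has a witness on every final bin of mass at least $\rho$, and that $\pi$ is deterministic or $\delta_c=0$. Then for every $P\in\mathcal P$,*

$$J_P(\hat\pi)\ge V_{D_{kl}(P\|P_0)+\log(4M)}(\pi)-\epsilon .$$

*Proof.* Write $\mu^\pi(x)=\sum_a\pi(a|x)\mu(x,a)$.

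**The comparator is weak on part of each bin.** Let $P_0(S_v)\ge\rho$, and define

$$E_v=\{x\in S_v:\mu^\pi(x)<v+\eta\},\qquad Y=\mathbb 1_{U_v}\sum_aF_a(u_v(X))\big(\mu(X,a)-v\big).$$

On this bin $h\le v$, and $F_a\ge0$. Replacing $v$ by $h$ and expanding in monomials gives $\mathbb EY\le M\xi\le P_0(S_v)/2$.

The first witness property and $|Y|\le M$ give $Y\ge z\mathbb 1_{U_v}-2M\mathbb 1_{E_v}$. The second then gives $\mathbb EY\ge P_0(S_v)-2MP_0(E_v)$. Hence

$$P_0(E_v\mid S_v)\ge1/(4M). \tag{4}$$

**The reward shift.** Let $q(p)=\min\{p':\mathrm{kl}(p'\|p)\le\delta_c\}$, where kl is the Bernoulli divergence. By Assumption 1, $Q_{x,a}=q(\mu(x,a))$. Joint convexity of KL makes $q$ convex. It is nonnegative with $q(0)=0$, hence nondecreasing, and $q(1)=1$.

The inequality $\mathrm{kl}(s\|t)\ge s\log(s/t)-s$ gives $\mathrm{kl}(\epsilon/2\,\|\,3\eta)\ge\delta_c$. Therefore $q(1-3\eta)\ge1-\epsilon/2$. The increments of a convex function are largest at the right endpoint. So, with arguments clipped to $[0,1]$,

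$$q(v+\eta)-q(v-2\eta)\le\epsilon/2. \tag{5}$$

**The learner's value.** Put $p_v=P(S_v)$. Call $v$ *heavy* if $p_v\ge\epsilon\eta/4$. The other bins have total $P$-mass at most $\epsilon/2$. Since $dP/dP_0\le L$, heavy bins have $P_0(S_v)\ge\rho$.

On a heavy bin, the tests involving $\mathcal G$ give

$$\big|\mathbb E_P\big[\mathbb 1_{S_v}\,(\mu-h)(X,\hat\pi(X))\big]\big|\le L\xi\le\eta p_v .$$

Thus $\mathbb E_P[\mu^{\hat\pi}\mid S_v]\ge v-2\eta$. By Jensen's inequality,

$$J_P(\hat\pi)\ge\sum_{v\text{ heavy}}p_v\,q(v-2\eta). \tag{6}$$

**The comparator's value.** Omitting terms with $p_v=0$, define

$$\tilde P=\sum_{v\text{ heavy}}p_vP_0(\cdot\mid E_v)+\sum_{v\text{ not heavy}}p_vP_0(\cdot\mid S_v).$$

By (4) and the data processing inequality,

$$D_{kl}(\tilde P\|P_0)\le\sum_vp_v\log\frac{p_v}{P_0(S_v)}+\log(4M)\le D_{kl}(P\|P_0)+\log(4M).$$

Our hypothesis on $\pi$ gives $\sum_a\pi(a|x)Q_{x,a}=q(\mu^\pi(x))$. Hence

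$$J_{\tilde P}(\pi)\le\sum_{v\text{ heavy}}p_v\,q(v+\eta)+\epsilon/2.$$

By (5) and (6), this is at most $J_P(\hat\pi)+\epsilon$. □

### B.4 Proofs of Theorems 1 and 2

For integers $m,r\ge1$, define the Newman-type polynomial

$$f(t)=\prod_{i=0}^m(1+2^it)^{2r}.$$

**Lemma 4 (A one-sided polynomial).** *The polynomial $f$ is nonnegative and has degree $2r(m+1)$. Moreover:*

1. *$f(t)\ge\max\{1,(2^mt)^{2r}\}$ for $t\ge0$.*
2. *$f(-t)\le1$ for $0\le t\le2^{-m}$.*
3. *$f(-t)\le9^{-r}f(t)$ for $2^{-m}\le t\le1$.*
4. *If $t(u)$ is affine and bounded by 1 on the unit ball, the absolute coefficients of $f(t(u))$ sum to at most $(2^{m+1}\sqrt d)^{2r(m+1)}$.*

*Proof.* Parts 1 and 2 follow factor by factor. For part 3, each ratio $|1-2^it|/(1+2^it)$ is at most 1. Some $i$ has $2^it\in[1,2]$, and its ratio is at most $1/3$. For part 4, the absolute coefficients of $t$ sum to at most $\sqrt d$, and this sum is submultiplicative. □

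**Proof of Theorem 1.** Choose the least $r,m$ with $9^r\ge2/\eta$ and $2^m\ge18d$. Set

$$k=2r(m+1),\qquad M=2(2^{m+1}\sqrt d)^k .$$

Both $\log M$ and $k\log(d+1)$ are $O(\Lambda)$. Lemma 2 then gives the sample and time bounds. By Lemma 3, it remains to find a witness for each $\pi_\theta$ on each bin satisfying (3).

There is $\theta'\in W$ with $\theta\cdot x=\theta'\cdot Tx$ on $W$. If $\theta'\ne0$, put $t(u)=\theta'\cdot u/\|\theta'\|$. Otherwise put $t\equiv1$. In both cases $\pi_\theta=\operatorname{sign}(t)$ on $U_v$. By (3), the event $\{X\in U_v,\ |t|\ge1/(2\sqrt d)\}$ has probability at least $1/(8d)$ given $S_v$.

Take $F_{\pm1}=f(\pm t)$ and $z=\eta f(|t|)-f(-|t|)$. The comparator's action has weight $f(|t|)$, so the first witness property holds.

By Lemma 4, $z\ge-1$ everywhere. When $|t|\ge1/(2\sqrt d)$,

$$z\ge\tfrac\eta2f(|t|)\ge\tfrac\eta2(9\sqrt d)^{2r}\ge2d/\eta .$$

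Hence $\mathbb E[z\mathbb 1_{U_v}\mid S_v]\ge1/(4\eta)-1\ge1$, which is the second property. □

**Proof of Theorem 2.** Let $t_1,\dots,t_J$ be affine functions bounded by 1 on the unit ball. Call $\sigma\in\{\pm1\}^J$ *compatible* with $x$ if $\sigma_jt_j(x)>-2^{-m}$ for all $j$. Suppose there are action distributions $\pi^\sigma$ such that, for almost every $x$,

$$\|\pi(\cdot|x)-\pi^\sigma\|_1\le\eta/4\quad\text{for all $\sigma$ compatible with }x. \tag{7}$$

Choose the least $r$ with $9^r\ge8J/\eta$. Define

$$G_\sigma=\prod_jf(\sigma_jt_j),\qquad Z=\sum_\sigma G_\sigma\ge1,\qquad F_a=\frac2\eta\sum_\sigma G_\sigma\pi^\sigma(a).$$

Under the probabilities $G_\sigma/Z$ the signs are independent. By Lemma 4, they are incompatible with $x$ with probability at most $J9^{-r}$. So $\sum_a\pi(a|x)y_a\ge\eta$ implies

$$\sum_aF_ay_a\ge\frac{2Z}\eta\Big(\eta-\frac\eta4-2J9^{-r}\Big)\ge1 .$$

This is a witness on every bin, with $z\equiv1$, $k=2rJ(m+1)$ and $M=(2/\eta)2^J(2^{m+1}\sqrt d)^k$. We now verify (7) for each class.

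(a) Use the score differences $(\theta_a-\theta_{a'})\cdot x$ for $a<a'$, and the least $m\ge1$ with $2^{-m}\le\gamma$. In a compatible $\sigma$, the best action wins all its comparisons. Let $\pi^\sigma$ play the action that does so, and any action if none does. Here $J\le K^2$.

(b) Put $s_{aa'}=(\theta_a-\theta_{a'})\cdot x$, $\kappa=\eta/(24K)$ and $H=\log(16K^2/\eta)$. Use the functions

$$(s_{aa'}-\zeta)/(2B+H),\qquad \zeta\in\kappa\mathbb Z\cap[-H,H],$$

and the least $m$ with $2^{-m}\le\kappa/(2B+H)$. Here $J=\operatorname{poly}(K/\epsilon)$.

Suppose $x$ and $x'$ are compatible with the same $\sigma$. Then no grid point lies between $s_{aa'}(x)$ and $s_{aa'}(x')$ at distance at least $\kappa$ from both. After clipping to $[-H,H]$, these two numbers therefore differ by at most $3\kappa$.

We have $\pi(a|x)=1/\sum_{a'}e^{s_{a'a}}$. Clipping the exponents changes this by at most $Ke^{-H}$. Moving each exponent by $3\kappa$ changes it by at most $3\kappa$. Thus

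$$\|\pi(\cdot|x)-\pi(\cdot|x')\|_1\le K(2Ke^{-H}+3\kappa)=\eta/4 .$$

Let $\pi^\sigma$ be the policy at any context compatible with $\sigma$, and arbitrary if there is none.

In both cases $\log M$ and $k\log(d+1)$ are $O(\Lambda)$. Lemmas 2 and 3 finish the proof. □

### B.5 A Reduction for the Lower Bounds

Let $n^2\le d$, and let $D$ be a symmetric distribution on $\{-n,-n+2,\dots,n\}$. Let $\psi$ satisfy $|\psi|\le D$ and

$$\textstyle\sum_t\psi(t)p(t)=0\quad\text{for all polynomials $p$ of degree at most }k. \tag{8}$$

Split the first $n^2$ coordinates into $n$ blocks of size $n$. Draw $\theta$ by choosing, independently in each block, one uniform coordinate with a uniform sign. Its other entries are zero.

To draw a context, first draw $t\sim D$, and then draw $x$ uniformly subject to $\theta\cdot x=t$. Set

$$\mu(x,a)=\frac12+\frac{\psi(at)}{2D(t)}.$$

At this context the comparator $\pi_\theta$ earns $1/2+\psi(|t|)/(2D(t))$.

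**Lemma 5 (Hiding the comparator).** *Suppose $D(0)=0$ and $V_\Delta(\pi_\theta)\ge1/2+2\epsilon$. Then Task$(\Delta)$ has evaluation query cost at least $n^{k+1}/2$. The same holds for statistical queries if $D$ is the law of a sum of $n$ independent uniform signs.*

*Proof.* For $|\phi|\le1$, put $c_\theta(\phi)=\sum_t\psi(t)\,\mathbb E[\phi(x)\mid\theta\cdot x=t]$.

The conditional mean of $\prod_{i\in I}x_i$ is $\theta^I\mathcal K_{|I|}(t)$. Here $\theta^I=\prod_{i\in I}\theta_i$, and $\mathcal K_j$ is a normalized Krawtchouk polynomial, of degree $j$ and bounded by 1 on the support. By (8), only sets with $k<|I|\le n$ contribute to the Fourier expansion of $c_\theta(\phi)$.

The variables $\theta^I$ are orthogonal, and $\mathbb E(\theta^I)^2\le n^{-|I|}$. Also $\sum_t|\psi(t)|\le1$. Parseval's identity gives $\mathbb E_\theta c_\theta(\phi)^2\le n^{-k-1}$.

For $|F|\le1$, we have

$$\mathbb E\sum_aF(X,a)\big(\mu(X,a)-\tfrac12\big)=\tfrac12\big(c_\theta(F(\cdot,1))+c_{-\theta}(F(\cdot,-1))\big). \tag{9}$$

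So (9) exceeds $\tau$ in magnitude with probability at most $n^{-k-1}/\tau^2$ over $\theta$.

Fix the learner's random coins, and answer its queries as if $\mu\equiv1/2$. An evaluation query then receives $1/2$. This answer is valid when (9) has magnitude at most $\tau$ for $F=w\pi$. In the statistical query case the contexts are uniform for every $\theta$, and the same holds with $F=(\Phi(\cdot,\cdot,1)-\Phi(\cdot,\cdot,0))/2$.

These answers determine the queries and the output independently of $\theta$. Except with probability $(N_q+1)n^{-k-1}/\tau^2$, all answers are valid and the output earns at most $1/2+\tau<1/2+\epsilon$. The learner then fails. □

### B.6 Proof of Theorem 3

Let $n$ be the largest odd integer with $n^2\le d$, and let $D$ be the law of a sum of $n$ independent uniform signs. Put $k=\lfloor\log(1/(4\epsilon))/41\rfloor$, so that $1\le k\le n/36$. We claim that every polynomial $p$ of degree at most $k$ satisfies

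$$\mathbb E_D[|p|;\,t>0]\le e^{41k}\,\mathbb E_D[|p|;\,t<0]. \tag{10}$$

Choose an even integer $s$ between $\sqrt{n/k}$ and $3\sqrt{n/k}$. For odd $i\in(0,s)$, interpolate $p$ at the nodes $-i-js$, $0\le j\le k$. At $t>0$, the $j$th Lagrange basis polynomial has magnitude at most

$$\frac{(t/s+k+1)^k}{j!\,(k-j)!}\le2^ke^{t/s+k+1}.$$

Averaging over the $s/2$ choices of $i$ gives

$$|p(t)|\le2^ke^{t/s+k+1}\,\frac2s\sum_{t'}|p(t')|,$$

where $t'$ ranges over the odd integers in $(-(k+1)s,0)$.

The entropy bound for binomial coefficients gives $D(t')\ge e^{-t'^2/n}/\sqrt{2n}\ge e^{-36k}/\sqrt{2n}$. Also $\mathbb E_De^{t/s}\le e^{k/2}$. The ratio in (10) is therefore at most $2\sqrt{2k}\,2^ke^{37.5k+1}\le e^{41k}$.

By (10) and the Hahn–Banach theorem, there is a function $\chi$ on $t<0$ with $|\chi|\le e^{41k}$ and

$$\mathbb E_D[\chi p;\,t<0]=-\mathbb E_D[p;\,t>0]$$

for all such $p$. Set $\chi=1$ on $t>0$, and take $\psi=e^{-41k}\chi D$. Then (8) holds. The comparator earns $1/2+e^{-41k}/2\ge1/2+2\epsilon$ at every context, so Lemma 5 applies for every $\Delta$. □

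### B.7 Proof of Theorem 4

**Construction.** Let $n$ be the largest even integer with $n^2\le d$. Put

$$\lambda=\frac5{\log(1/(8\epsilon))},\qquad m=\Big\lfloor\frac{\log n}{24\lambda}\Big\rfloor,$$

so that $m\log n=\Theta(\Lambda)$. For $0\le j\le m$, let $t_j$ be the least even integer that is at least $n^{1/8}e^{2\lambda j}$. For large $d$ we have $t_{j+1}/t_j\ge e^\lambda$ and $t_m\le n^{1/4}$.

Let $s$ be the least even integer that is at least $\sqrt n$, and put $s_i=si^2$ for $1\le i\le\kappa$. We take $\kappa=0$ for part (a) and $\kappa=\lfloor n^{1/8}\rfloor$ for part (b). Define

$$H(t)=\prod_{j<m}\big(t-\sqrt{t_jt_{j+1}}\big),\qquad\omega_0(t)=\prod_{j\le m}(t^2-t_j^2),\qquad\omega_1(t)=\prod_{i\le\kappa}\Big(1-\frac t{s_i}\Big).$$

With $\omega=\omega_0\omega_1$, let $\psi_0=H/\omega'$ at the roots of $\omega$, and let $\psi_0=0$ elsewhere. Lagrange interpolation gives $\sum_t\psi_0(t)p(t)=0$ whenever $\deg(Hp)\le\deg\omega-2$. So $\psi_0$ satisfies (8) with $k=m+\kappa$.

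Set

$$D_0(\pm t_j)=\max\{|\psi_0(t_j)|,|\psi_0(-t_j)|\},\qquad D_0(\pm s_i)=|\psi_0(s_i)|/\epsilon .$$

Divide $D_0$ and $\psi_0$ by the total mass of $D_0$ to obtain $D$ and $\psi$.

**Part (a).** Both $H(t_j)$ and $\omega_0'(t_j)$ have sign $(-1)^{m-j}$, and $0<\omega_1(t_j)\le\omega_1(-t_j)$. Hence $\psi_0(t_j)>0$.

For positive $t$ and $\zeta$ we have $|t-\zeta|/(t+\zeta)=\tanh(|\log(t/\zeta)|/2)$. Therefore

$$\frac{\psi_0(t_j)}{|\psi_0(-t_j)|}\ge\frac{|H(t_j)|}{|H(-t_j)|}\ge\prod_{l\ge0}\tanh^2\frac{(l+1/2)\lambda}2\ge e^{-\pi^2/(2\lambda)}\ge8\epsilon .$$

The third inequality uses the convexity of $\log\coth$ and $\int_0^\infty\log\coth y\,dy=\pi^2/8$.

The comparator thus earns at least $1/2+4\epsilon$ when $|t|=t_j$. For $\kappa=0$ this covers every context. Lemma 5 gives cost at least $n^{m+1}/2=e^{\Omega(\Lambda)}$.

**Part (b).** When $|t|=s_i$, the comparator earns at least $1/2-\epsilon/2$. We show that these contexts are rare.

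For large $d$ we have $|H(s_i)|\le s_i^m$ and $\omega_0(s_i)\ge s_i^{2m+2}/2$. In addition,

$$s_i|\omega_1'(s_i)|=\prod_{j\le\kappa,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(\kappa+i)!\,(\kappa-i)!}{2\,(\kappa!)^2}\ge\frac12 .$$

So $\sum_i|\psi_0(s_i)|\le4\sum_is_i^{-m-1}\le8s^{-m-1}$.

At $-t_m$ we have $|H|\ge t_m^m$, $|\omega_0'|\le2t_m^{2m+1}$ and $\omega_1\le2$. Hence $|\psi_0(-t_m)|\ge t_m^{-m-1}/4$. The event $E=\{|t|\ge s\}$ therefore satisfies

$$P_0(E)\le(32/\epsilon)\,n^{-(m+1)/4}\le n^{-m/5}.$$

Let $\Delta\le m\log n/40$. By data processing, every $P$ with $D_{kl}(P\|P_0)\le\Delta$ has

$$P(E)\le\frac{\Delta+\log2}{\log(1/P_0(E))}\le\frac14 .$$

Hence $V_\Delta(\pi_\theta)\ge1/2+3\epsilon-\epsilon/8\ge1/2+2\epsilon$. Lemma 5 gives cost at least $n^\kappa/2\ge\exp(c\,d^{1/16})$.

**Part (c).** Rescale contexts by $1/\sqrt d$. Theorem 2(a) then applies with $K=2$, $\gamma=1/d$, $\mathcal G=\{1\}$ and $L=1$. That version of the algorithm needs only $e^{O(\Lambda)}$ residuals, each to accuracy $\xi/4=e^{-O(\Lambda)}$. We obtain them from evaluation queries.

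For $F\ge0$ with $\sum_aF(x,a)\le1$, write

$$\mathrm{mass}(F)=\mathbb E\sum_aF,\qquad\mathrm{rew}(F)=\mathbb E\sum_aF\mu,\qquad\mathrm{val}(F)=\frac{\mathrm{rew}(F)}{\mathrm{mass}(F)}.$$

An evaluation query estimates $\mathrm{val}(F)$. By splitting tests into positive and negative parts, we may assume $\phi\ge0$.

If $\mathrm{mass}(F)\ge1/2$, query both $F$ and $(1-\sqrt\tau)F+\sqrt\tau\phi$. Their difference quotient gives, within $O(\sqrt\tau)$,

$$\partial_F(\phi)=\frac{\mathrm{rew}(\phi)-\mathrm{val}(F)\,\mathrm{mass}(\phi)}{\mathrm{mass}(F)}.$$

Let $F_0\equiv1/2$. Start $h$ at the estimate of $\mathrm{val}(F_0)$, clipped to $[0,1]$. The first-round residuals are within $\tau$ of $\partial_{F_0}(\phi)$, so that round can be run.

If the algorithm continues, we have found $\phi\ge0$ with $|\partial_{F_0}(\phi)|=\Omega(\xi)$. Then $F_1=(F_0+\phi)/2$ has mass at least $1/2$, and $|\mathrm{val}(F_1)-\mathrm{val}(F_0)|=\Omega(\xi)$. From $\partial_{F_1}(F_0)$ we recover $\mathrm{mass}(F_1)$.

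For any later $\phi$, the values $\partial_{F_0}(\phi)$ and $\partial_{F_1}(\phi)$ give two linear equations for $\mathrm{mass}(\phi)$ and $\mathrm{rew}(\phi)$. Solving them has error $O(\sqrt\tau/\xi^2)$. Since $\operatorname{res}(\phi)=\mathrm{rew}(\phi)-\mathrm{mass}(\phi h)$, tolerance $\tau=c\xi^6$ suffices. The cost is $e^{O(\Lambda)}$. □
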